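# The Minimax Rate of Every FOSC Schedule in Full-Batch, Strongly Concave Adversarial Training, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic adversarial training (Wang et al., 2019) stops each attack once its first-order stationary condition (FOSC) falls below a tolerance, and lowers the tolerance during training. Its convergence theorem involves a single tolerance, so it cannot compare schedules. We determine the best convergence guarantee that any randomized learner can obtain from any given schedule. We assume a loss that is smooth in the parameters and strongly concave in the input, full batches, unrestricted dimension, and attacks that are arbitrary apart from meeting their tolerances. Let $\kappa\ge2$ be the ratio between the smoothness bounds of the robust loss and of the ordinary loss. We show that a greedy test on the schedule gives the minimax squared gradient norm within a factor $O(\log^3\kappa)$. Three consequences hold up to powers of $\log\kappa$. Ordering the attacks from weak to strong is always optimal. Another order can lose a factor $\kappa$, and never more. The error floor of Wang et al. is unavoidable at a small constant tolerance, but $\sqrt\kappa$ exact attacks at the end of training lower it by a factor $\kappa$.

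## 1. Introduction

Adversarial training (Madry et al., 2018) fits a model to worst-case perturbations of its data. Given examples $x_1^0,\dots,x_n^0$ with losses $f_1,\dots,f_n$, it minimizes the robust loss

$$
L_S(\theta)=\frac1n\sum_{i=1}^n\max_{x\in\mathcal X_i}f_i(\theta,x),\qquad \mathcal X_i=\{x:\|x-x_i^0\|_\infty\le\epsilon\}. \tag{1}
$$

An attack solves the inner problem only approximately. Wang et al. (2019) measure the quality of its output $\hat x$ by

$$
\mathrm{FOSC}(\hat x)=\max_{x\in\mathcal X_i}\langle x-\hat x,\nabla_xf_i(\theta,\hat x)\rangle .
$$

Under smoothness and strong concavity, they prove that $T$ stochastic gradient steps with $\mathrm{FOSC}\le\delta$ give an average squared gradient norm of $O(\sigma\sqrt{L\Delta/T}+L\delta)$. Here $L$ is the smoothness bound of $L_S$, $\Delta$ is the initial gap, and $\sigma^2$ is the mini-batch variance.

Their experiments favor weak attacks early and strong attacks late, and they leave open how the two stages interact. Their theorem does not address this, because its bound is unchanged when the attacks are reordered. It is also unclear whether a better learner could get more out of the same attacks.

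We answer both questions for the convergence measure of that theorem. We work with full batches and worst-case attacks, and we assume $\kappa=L/\rho\ge2$, where $\rho$ is the smoothness bound of $f_i(\cdot,x)$. Our contributions are the following.

- We give a criterion that determines the minimax rate of **every** schedule within a factor $O(\log^3\kappa)$. The lower bound holds for randomized learners, even if they choose their tolerances adaptively.
- We prove that the **weak-to-strong order is optimal** among all orders of the same tolerances, and that the largest possible effect of reordering is a factor $\kappa$. Both statements hold up to powers of $\log\kappa$.
- We obtain a closed-form rate for weak attacks followed by exact ones, again up to such powers. With $T_2\le\sqrt\kappa$ exact attacks at the end and $\delta\le\Delta$, the floor $L\delta$ becomes $L\delta/(T_2+1)^2$.

## 2. Related Work

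### 2.1 Attack Schedules and Inexact Oracles

Increasing attack strength was proposed by Cai et al. (2018) and Wang et al. (2019). Jin et al. (2020) showed that approximate maximization leaves a floor of order $\rho\delta$ for the squared gradient of the Moreau envelope. We study the gradient of $L_S$ itself and find the cost of passing from the floor $L\delta$ to the floor $\rho\delta$.

For convex minimization at a constant oracle accuracy, Devolder et al. (2014) proved that fast methods must accumulate errors. Their intermediate gradient method trades speed against this accumulation (Devolder et al., 2013; Dvurechensky & Gasnikov, 2016). Van Dessel & Glineur (2023) choose variable accuracies to optimize the upper bound of a given method. Our result concerns all methods, all schedules, and nonconvex objectives.

### 2.2 Lower Bounds

With exact gradients, Zhou & Gu (2019) proved that linear-span methods need $\Omega(\sqrt{L\rho}\,\Delta/\gamma^2)$ queries to reach gradient norm $\gamma$ on smooth, weakly convex functions. Li & Pan (2026) and Liu & Wu (2026) proved the randomized bound $\Omega(\rho G^2\Delta/\gamma^4)$ for $G$-Lipschitz weakly convex functions, using an exact oracle and Moreau stationarity. Lower bounds for nonconvex–strongly-concave problems (Zhang et al., 2021; 2026) count gradient evaluations of the loss. None of these works considers attacks of varying accuracy.

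Our construction is closest to that of Li & Pan, who also chain blocks built from the tilted maximum of Nemirovski (1994). The smooth switches between blocks and the random embedding follow Woodworth & Srebro (2016) and Carmon et al. (2020). The new feature is a single loss that is hard at all tolerances at once. Its attack meets each requested FOSC value on a box while revealing no more than that value forces, up to a constant.

## 3. Evaluation of a FOSC Schedule

### 3.1 Setting

Unmarked norms are Euclidean, and $c,C$ denote positive universal constants. We use the first two assumptions of Wang et al., with $L_{\theta\theta}=\rho$, with $L_{\theta x}=L_{x\theta}=\beta$, and with inputs ranging over $\mathcal X_i$.

**Assumption 1.** Each $f_i$ is continuously differentiable. The gradient $\nabla_\theta f_i$ is $\rho$-Lipschitz in $\theta$ and $\beta$-Lipschitz in $x$. The gradient $\nabla_xf_i$ is $\beta$-Lipschitz in $\theta$.

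**Assumption 2.** Each $f_i(\theta,\cdot)$ is $\mu$-strongly concave on $\mathcal X_i$.

Fix $\rho,\beta,\mu,\Delta,\epsilon>0$. An *instance* is a problem (1), in any dimensions, that satisfies both assumptions and $L_S(0)-\inf L_S\le\Delta$. Put

$$
L=\rho+\beta^2/\mu,\qquad \kappa=L/\rho,\qquad J=1+\lfloor\log_4\kappa\rfloor .
$$

We assume $\kappa\ge2$ throughout. This includes the usual case $\rho=\beta\ge\mu$.

A *schedule* is a sequence $\boldsymbol\delta=(\delta_1,\dots,\delta_T)$ of nonnegative tolerances. In round $t$ the learner submits parameters $\theta^t$. For each $i$, the attack returns some $\hat x_i\in\mathcal X_i$ with $\mathrm{FOSC}(\hat x_i)\le\delta_t$, together with $f_i$, $\nabla_\theta f_i$ and $\nabla_xf_i$ at $(\theta^t,\hat x_i)$. The attack may depend on the history. The learner knows the constants and the schedule, but has no other access to the loss. After round $T$ it outputs any point $\hat\theta$. The minimax rate of the schedule is

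$$
\mathcal R(\boldsymbol\delta)=\inf_{\text{randomized learners}}\ \sup_{\text{instances, attacks}}\ \mathbb E\|\nabla L_S(\hat\theta)\|^2 .
$$

### 3.2 Quantitative Criterion: Credit

Fix a target gradient norm $\gamma>0$, and normalize the gap and the tolerances:

$$
B=L\Delta/\gamma^2,\qquad u_t=L\delta_t/\gamma^2 .
$$

If $B\ge1$, let $N$ be the largest power of two with $N^2\le\min\{\kappa,B\}$, and let $K=\lceil B/\kappa\rceil$. Then

$$
B/4\le KN^2\le2B,\qquad\text{and}\qquad N^2>\kappa/4\ \text{ if }K\ge2. \tag{2}
$$

We divide training into *stages*, each with a *level*. There are $K$ early stages of level $N$, followed by late stages of levels $N/2,N/4,\dots,1$. The number of distinct levels is $h=1+\log_2N\le J$. If $B<1$, there are no stages.

At level $m$, a round with normalized tolerance $u$ earns the *credit*

$$
w_m(u)=\begin{cases}1/\max\{m,u\},&u\le m^2,\\ 0,&u>m^2.\end{cases}
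$$

Thus an attack with $u\le m$ counts as much as an exact one, and an attack with $u>m^2$ does not count.

**Definition 1.** Let $\eta\in(0,1]$. A schedule *clears $\gamma$ with credit $\eta$* if the stages can be assigned disjoint intervals of rounds, in order, so that each stage earns at least $\eta$ at its own level. When $\eta=1$ we say that the schedule *clears* $\gamma$. Define

$$
\gamma_*(\boldsymbol\delta)=\inf\{\gamma>0:\boldsymbol\delta\text{ clears }\gamma\}.
$$

Clearing can be tested in one pass, by ending each stage as soon as it has earned enough.

## 4. Near-Optimal Dynamic Adversarial Training

### 4.1 The Proposed Training Strategy

We state the method for the rescaled objective $\Phi(\theta)=(L/\gamma^2)L_S(\gamma\theta/L)$. Write $H_{\bar\theta}(\theta)=\Phi(\theta)+\|\theta-\bar\theta\|^2/(2\kappa)$.

The method combines three known devices. Each stage runs an intermediate gradient method (Devolder et al., 2013), here with weights determined by the credits. The early stages are proximal steps (Davis & Grimmer, 2019). The late stages use recursive regularization (Allen-Zhu, 2018).

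> **Algorithm 1.** Input: a schedule that clears $\gamma$ with credit $\eta$, and its intervals. If $B<1$, return $0$. Otherwise set $m_j=N/2^j$ and $\lambda_j=288/(\eta m_j)^2$.
>
> 1. Set $\theta_0=0$. For $k=1,\dots,K$, set $\theta_k=\mathrm{Stage}(H_{\theta_{k-1}},0,\theta_{k-1},N)$.
> 2. Draw $y_0$ uniformly from $\theta_0,\dots,\theta_{K-1}$. Set $G_0=\Phi+\lambda_0\|\cdot-y_0\|^2$.
> 3. For $j=1,\dots,h-1$, set $G_j=G_{j-1}+\lambda_j\|\cdot-y_{j-1}\|^2$ and $y_j=\mathrm{Stage}(H_{y_0},G_j-H_{y_0},y_{j-1},m_j)$.
> 4. Return $\hat\theta=\gamma y_{h-1}/L$.
>
> **Stage**$(H,q,y,m)$. Set $z=y$ and $A=0$. For each round $t$ of the current interval with $w_m(u_t)>0$:
>
> - Set $a=\min\{m^2w_m(u_t),\sqrt{A+1}\}$, then $A\leftarrow A+a$.
> - Attack at $\theta=(1-1/a)y+z/a$, and form the resulting estimate $g$ of $\nabla H(\theta)$.
> - Set $z\leftarrow\arg\min_{z'}\{a\langle g,z'\rangle+a\,q(z')+\|z'-z\|^2\}$.
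> - Set $y\leftarrow(1-a/A)y+(a/A)z$.
>
> Return $y$.

### 4.2 Convergence Analysis

**Theorem 1.** In the setting of Section 3.1, suppose that the schedule clears $\gamma$ with credit $\eta$. Then, on every instance and against every attack, Algorithm 1 satisfies

$$
\mathbb E\|\nabla L_S(\hat\theta)\|^2\le CJ^2\gamma^2/\eta^2 .
$$

The main result is the converse.

**Theorem 2.** In the setting of Section 3.1, fix $\gamma>0$, $T\ge1$ and $\xi\in(0,1)$. Consider any randomized $T$-round learner, which may choose its tolerances adaptively. There are an instance with $n=1$ and an attack such that, with probability at least $1-\xi$, either the tolerances used clear $\gamma$ or

$$
\|\nabla L_S(\hat\theta)\|^2\ge c\gamma^2/J .
$$

The proofs are in Appendices A and B. Since the hard instance has one example, it also satisfies the variance assumption of Wang et al. for every $\sigma$. Applying Theorem 1 to every cleared $\gamma$, and Theorem 2 with $\xi=1/2$ to every $\gamma<\gamma_*$, gives the characterization.

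**Theorem 3.** In the setting of Section 3.1, every schedule satisfies

$$
\frac cJ\,\gamma_*(\boldsymbol\delta)^2\ \le\ \mathcal R(\boldsymbol\delta)\ \le\ CJ^2\,\gamma_*(\boldsymbol\delta)^2 .
$$

The ratio of the two sides does not depend on $T$, on $\Delta$, or on the schedule.

## 5. Comparison of Schedules

The following corollaries hold in the setting of Section 3.1 and are proved in Appendix C.

**Order of the attacks.** Let $\boldsymbol\delta^{\downarrow}$ be the nonincreasing rearrangement of $\boldsymbol\delta$, which runs from weak attacks to strong ones.

**Corollary 1.** Every schedule satisfies

$$
cJ^{-5}\,\mathcal R(\boldsymbol\delta^\downarrow)\le\mathcal R(\boldsymbol\delta)\le C\kappa J\,\mathcal R(\boldsymbol\delta^\downarrow).
$$

Moreover, there is a nonincreasing schedule whose reversal multiplies $\mathcal R$ by at least $c\kappa/J^3$.

**Weak attacks followed by exact attacks.** Put $e(T)=L\Delta/T^2+\sqrt{L\rho}\,\Delta/T$.

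**Corollary 2.** Suppose that $T_1\ge1$ rounds of tolerance $\delta$ are followed by $T_2\ge0$ rounds of tolerance $0$. Then $cX/J\le\mathcal R\le CJ^4X$, where

$$
X=\min\left\{e(T_2+1),\ \ e(T_1)+\sqrt{\frac{L\rho\Delta\delta}{T_1}}+\frac{L\delta}{T_1}+\rho\delta+\frac{L\delta}{(T_2+1)^2}\right\}.
$$

For $T_2=0$ and $\delta\le\Delta$, no learner improves the floor of Wang et al. by more than a logarithm. For $T_2\ge\sqrt\kappa$, the floor is at most of order $\rho\delta$, up to logarithms. To go below $\rho\delta$, the exact rounds must be numerous enough to succeed on their own. The square-root term shows that weak attacks cause a $T_1^{-1/2}$ rate even without sampling noise.

**The linear schedule.** Wang et al. lower the tolerance linearly from $c_{\max}$ and then hold it at zero. The next result describes the linear part alone.

**Corollary 3.** Let $\delta_t=c_{\max}(1-t/T)$ with $c_{\max}>0$ fixed. For all sufficiently large $T$,

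$$
cJ^{-3/2}\sqrt{L\rho\Delta c_{\max}/T}\ \le\ \mathcal R\ \le\ CJ^2\sqrt{L\rho\Delta c_{\max}/T}.
$$

A tail of $\Omega(T)$ exact rounds gives a $1/T$ rate by Corollary 2, so the tail changes the exponent.

## 6. Discussion and Conclusion

We have characterized, up to logarithms of $\kappa$, what a sequence of FOSC certificates can guarantee under smoothness and strong concavity. For a small target $\gamma$, the long early phase tolerates FOSC values of order $\gamma^2/\rho$. The short late phase must end with values of order $\gamma^2/L$. Moving the accurate attacks to the start can forfeit this whole factor $\kappa$.

The lower bound uses high dimensions and a worst-case attack, so it does not describe any particular attack such as PGD. It remains valid for mini-batch training, but the matching upper bound is for full batches. The results concern stationarity of the training objective, and do not explain why strong early attacks can reduce test robustness. The exact powers of $\log\kappa$ remain open.

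## Appendix A. Proof of Theorem 1

We use Lemma 1 of Wang et al.: under Assumptions 1 and 2, $L_S$ is $L$-smooth. Its gradient is $\frac1n\sum_i\nabla_\theta f_i(\theta,x_i^*)$, where the $x_i^*$ are the exact maximizers. Hence $\Phi$ is $1$-smooth, with initial gap at most $B$. We need two further lemmas.

**Lemma 1.** An attack of normalized tolerance $u$ at $\theta$ gives a vector $\hat g$ such that $\|\hat g-\nabla\Phi(\theta)\|^2\le u$ and, for all $z$,

$$
\Phi(z)\ge\Phi(\theta)+\langle\hat g,z-\theta\rangle-\tfrac1{2\kappa}\|z-\theta\|^2-u .
$$

*Proof.* We argue in the original units. As in Lemma 2 of Wang et al., strong concavity and the optimality of $x_i^*$ give

$$
\mu\|\hat x_i-x_i^*\|^2\le\langle\nabla_xf_i(\theta,\hat x_i)-\nabla_xf_i(\theta,x_i^*),x_i^*-\hat x_i\rangle\le\delta .
$$

So the average of the $\nabla_\theta f_i(\theta,\hat x_i)$ has squared error at most $\beta^2\delta/\mu\le L\delta$. Concavity also gives $f_i(\theta,\hat x_i)\ge f_i(\theta,x_i^*)-\delta$. Combine this with $L_S(z)\ge\frac1n\sum_if_i(z,\hat x_i)$ and the $\rho$-smoothness of $f_i(\cdot,\hat x_i)$, and then rescale. ∎

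Taking $u=0$ shows that every $H_{\bar\theta}$ is convex. It is also $\frac32$-smooth, since $\kappa\ge2$.

**Lemma 2.** Let $H=H_{\bar\theta}$, let $q$ be a convex quadratic, and let $G=H+q$. If the current interval earns credit at least $\eta$ at level $m$, then $y=\mathrm{Stage}(H,q,y_{\rm in},m)$ satisfies, for all $v$,

$$
G(y)\le G(v)+\frac{36}{\eta^2m^2}\|v-y_{\rm in}\|^2+2m^2 .
$$

*Proof.* Consider one iteration, of tolerance $u$, and mark updated variables by $+$. The choice of $a$ gives $a\ge1$, $a^2\le A^+$ and $au\le m^2$.

Put $\ell(\cdot)=H(\theta)+\langle g,\cdot-\theta\rangle+q(\cdot)$. Lemma 1, smoothness and Young's inequality give

$$
\ell(\cdot)-u\le G(\cdot)\le\ell(\cdot)+\|\cdot-\theta\|^2+u .
$$

Let $y'=(1-1/a)y+z^+/a$, so that $y'-\theta=(z^+-z)/a$. By the convexity of $\ell$ and then the optimality of $z^+$,

$$
\begin{aligned}
a^2G(y')&\le(a^2-a)\ell(y)+a\ell(z^+)+\|z^+-z\|^2+a^2u\\
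&\le(a^2-a)G(y)+aG(v)+\|v-z\|^2-\|v-z^+\|^2+2a^2u .
\end{aligned}
$$

Since $y^+=(1-a^2/A^+)y+(a^2/A^+)y'$ and $G$ is convex,

$$
A^+G(y^+)\le AG(y)+aG(v)+\|v-z\|^2-\|v-z^+\|^2+2am^2 .
$$

Summing over the iterations gives $G(y)\le G(v)+\|v-y_{\rm in}\|^2/A+2m^2$ for the final $y$ and $A$.

It remains to bound $A$. If the rounds with $a=m^2w_m(u_t)$ earn at least $\eta/2$, then $A\ge\eta m^2/2$. Otherwise at least $\eta m/2$ rounds have $a=\sqrt{A+1}$, because every credit is at most $1/m$. Each such round increases $\sqrt A$ by at least $1/3$. In both cases $A\ge\eta^2m^2/36$. ∎

*Proof of Theorem 1.* If $B<1$, then $\|\nabla L_S(0)\|^2\le2L\Delta\le2\gamma^2$. Assume $B\ge1$, and define

$$
P(\theta)=\Phi(\theta)-\min_v\{\Phi(v)+\lambda_0\|v-\theta\|^2\}.
$$

We have $\lambda_0\ge1/(2\kappa)+36/(\eta N)^2$, so Lemma 2 gives $P(\theta_{k-1})\le\Phi(\theta_{k-1})-\Phi(\theta_k)+2N^2$. Averaging over $k$ and using (2) gives $\mathbb EP(y_0)\le B/K+2N^2\le6N^2$.

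Let $z_j$ minimize $G_j$, and put $D_j=G_j(y_j)-G_j(z_j)$. Then $D_0=P(y_0)$. For $j\ge1$,

$$
\lambda_j\|z_j-y_{j-1}\|^2\le G_j(z_j)-\min G_{j-1}\le G_j(y_{j-1})-\min G_{j-1}=D_{j-1}.
$$

Lemma 2 with $v=z_j$ therefore gives $D_j\le D_{j-1}/8+2m_j^2$. By induction, $\mathbb ED_j\le6m_j^2$.

For $j\ge1$ the function $G_j$ is $2\lambda_j$-strongly convex, so

$$
\|y_j-y_{j-1}\|\le\big(\sqrt{D_j}+\sqrt{D_{j-1}}\big)/\sqrt{\lambda_j}.
$$

The root mean square of the right side is at most $C\eta m_j^2$. Put $r=h-1$. Summing a geometric series shows that $y_r-y_{j-1}$ also has root mean square norm at most $C\eta m_j^2$. Now

$$
\nabla\Phi(y_r)=\nabla G_r(y_r)-2\lambda_0(y_r-y_0)-\sum_{j=1}^r2\lambda_j(y_r-y_{j-1}).
$$

Each term containing a $\lambda_j$ has root mean square norm at most $C/\eta$. So does the first term, because $G_r$ is $(C/\eta^2)$-smooth and $\mathbb ED_r\le6$. Hence $\mathbb E\|\nabla\Phi(y_r)\|^2\le Ch^2/\eta^2$. Rescaling proves the theorem. ∎

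## Appendix B. Proof of Theorem 2

If $B<1$, every schedule clears $\gamma$, so assume $B\ge1$. We construct a normalized loss and an attack, prove three lemmas about them, and then rescale. Notation introduced in Appendix A is not used here.

### B.1 The Loss

Group the stages into $K$ *blocks*. Each of the first $K-1$ blocks holds one stage of level $N$. The last block holds the stages of levels $N,N/2,\dots,1$.

Put $Q=4N^2$ and $\alpha=16\sqrt h$. Each input coordinate $i$ has a weight $a_i$ and an offset $b_i$. A block has the following coordinates, in order.

- Each of its stages has $Q$ *rungs* of weight $16/\sqrt Q$. Starting from $2N^2$ at the beginning of the block, the offset rises by $m^2/(4Q)$ at each rung of a stage of level $m$.
- One *gate* has weight $\alpha$ and the offset of the last rung.
- One *decoy* has weight $\alpha$. Its offset $b_\circ$ exceeds that of the gate by $m^2/4$, where $m$ is the last level in the block.

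Summing the increments shows that, within each block,

$$
2N^2<b_i\le\tfrac52N^2,\qquad \sum_ia_i^2\le3\alpha^2,\qquad b_\circ-b_i\le m^2/2\ \text{ if $i$ lies in or after a stage of level }m. \tag{3}
$$

Each input coordinate $x_i$ ranges over $[0,W]$, where $W\ge N$ is fixed later. In particular $a_iW\ge1$. Let $M_k=\sum_{i\in\text{block }k}a_ix_i$.

The parameter vector $y$ has one entry for each rung and each gate. We set $y_i=0$ for decoys, and write $z_k$ for the entry of the gate of block $k$.

Put $S=5N^2$ and $Z=\alpha N^2/8$. By rescaling a fixed smooth step, choose a nondecreasing function $s$ that equals $0$ on $(-\infty,Z/2]$ and $S$ on $[Z,\infty)$, with $s'\le C/\alpha$ and $|s''|\le C/N^2$. Let $s_1=S$, and let $s_k=s(z_{k-1})$ for $k\ge2$. Define

$$
F(y,x)=-\frac12\sum_{k=1}^Ks_k(1-M_k)_+^2-\sum_i(a_ib_i+y_i)x_i-\frac12\|x\|^2 .
$$

This function is $1$-strongly concave in $x$. With $p_k=s_k(1-M_k)_+$ and $\tilde b_i=b_i+y_i/a_i$, a coordinate $i$ of block $k$ satisfies

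$$
\frac{\partial F}{\partial x_i}=a_i(p_k-\tilde b_i)-x_i,\qquad
\frac{\partial F}{\partial y_i}=-x_i-\tfrac12s'(z_k)(1-M_{k+1})_+^2 . \tag{4}
$$

The second formula applies to rungs and gates. Its last term is present only for the gate of a block $k<K$.

On the box we have $0\le(1-M_k)_+\le1$. By (3) and (4), $\nabla_yF$ is therefore $C$-Lipschitz in $x$, and $\nabla_xF$ is $C$-Lipschitz in $y$. Also $\nabla_yF$ is $(C/\kappa)$-Lipschitz in $y$: it does not depend on $y$ if $K=1$, and otherwise $N^2>\kappa/4$. These constants do not depend on $W$. Finally, $\Gamma=\sup\|\nabla_yF\|$, taken over all $y$ and all $x$ in the box, is finite.

Given a set $E$ of coordinates and a *bonus* $\tau\ge0$, let $\hat x$ maximize

$$
F(y,x)+\tau\sum_{i\in E}a_ix_i \tag{5}
$$

over the box. By (4), $\hat x_i$ is the projection of $a_i(p_k+\tau\mathbf 1_{i\in E}-\tilde b_i)$ onto $[0,W]$, where $p_k$ is evaluated at $\hat x$. If $p_k>0$, then $M_k<1$, so no coordinate of block $k$ equals $W$. Thus

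$$
p_k>0\ \Longrightarrow\ \sum_{i\in\text{block }k}a_i^2\,(p_k+\tau\mathbf 1_{i\in E}-\tilde b_i)_+=M_k<1. \tag{6}
$$

Call an entry $y_i$ *small* if $|y_i|\le\zeta:=1/(8N^3)$. For a small entry, $|\tilde b_i-b_i|\le1/(16Q)\le1/64$. At a small gate entry, $s$ and $s'$ vanish.

### B.2 The Attack

The attack maintains a current stage and a set of *exposed* rungs and gates. It starts in the first stage with nothing exposed. Consider a round of normalized tolerance $u$ in a stage of level $m$, and put $w=w_m(u)$.

1. If $w>0$, let $E$ be the first $q=\lceil N^2w\rceil$ unexposed rungs of the stage, let $\tau=u$, and expose $E$.
2. If $w=0$, let $E$ consist of the decoy of the current block, and let $\tau=m^2$.

If all entries that were unexposed before the round are small, the attack returns the maximizer of (5). Otherwise it returns the exact maximizer of $F(y,\cdot)$.

Once the credit earned in the stage reaches $1$, the attack exposes the remaining rungs of the stage, exposes the gate if the block has ended, and moves to the next stage. After the last stage it always answers exactly. In particular, **the last gate stays unexposed unless the tolerances clear $\gamma$**.

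A positive credit lies in $[1/N^2,1]$, so $q\le2N^2w$. A stage earns less than $2$ in total, so its sets $E$ contain fewer than $Q$ rungs altogether. Hence case 1 is well defined, and at least one rung of the stage always follows $E$.

**Lemma 3.** Suppose that all entries unexposed before a round are small. Then the reply $\hat x$ has $\mathrm{FOSC}(\hat x)\le u$, and $\nabla_yF(y,\hat x)$ vanishes at every entry that is unexposed after the round.

*Proof.* There is nothing to prove after the last stage. Otherwise let $k$ be the current block. The optimality of $\hat x$ in (5) gives, for every $x$ in the box,

$$
\langle x-\hat x,\nabla_xF(y,\hat x)\rangle\le\tau\sum_{i\in E}a_i(\hat x_i-x_i)\le\tau\sum_{i\in E}a_i\hat x_i .
$$

If $\hat x_i>0$ for some $i\in E$, then $p_k>\tilde b_i-\tau>0$, by (3) and $\tau\le N^2$. In that case $M_k<1$. So in all cases $\mathrm{FOSC}(\hat x)\le\tau\le u$.

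Now let $j\notin E$ be a rung or gate that was unexposed before the round. By (4), it suffices to show that $\hat x_j=0$. If $j$ lies in a later block $k'$, the gate preceding that block is small. Then $p_{k'}=0$, and so $\hat x_j=0$.

Suppose that $j$ lies in block $k$ and $\hat x_j>0$. Then $p_k>\tilde b_j>0$, so (6) applies.

In case 1, let $i$ be the $l$-th rung of $E$ counted from its end. Then $b_j-b_i\ge lm^2/(4Q)$, and hence $\tilde b_j-\tilde b_i\ge lm^2/(8Q)$. Since $q/Q\ge w/4$,

$$
M_k\ge\frac{256}Q\sum_{l=1}^q\Big(u+\frac{lm^2}{8Q}\Big)\ge64\,wu+m^2w^2\ge1 .
$$

The last step holds because $wu=1$ or $wm=1$.

In case 2, (3) shows that the decoy alone gives $M_k\ge\alpha^2(m^2/2-1/64)>1$. Both cases contradict (6). ∎

Lemma 3 shows that the attack always meets its tolerance. Next let $\Psi(y)=\max_xF(y,x)$.

**Lemma 4.** If $z_K$ is small, there is a unit vector $d$ with

$$
\langle\nabla\Psi(y),d\rangle\le-\frac1{4\alpha}\qquad\text{and}\qquad\langle y,d\rangle\le2\alpha S .
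$$

*Proof.* Let $k$ be the first block with $z_k<Z$. Then $s_k=S$. The gate $g$ of this block satisfies $\tilde b_g\le b_\circ-1/8$. For $k<K$ this follows from $z_k/\alpha<N^2/8$, and for $k=K$ it follows from smallness.

Consider the exact maximizer $x^*$. If $p_k\ge b_\circ$, the gate contributes at least $\alpha^2/8>1$ to the sum in (6), which is impossible. Hence $p_k<b_\circ\le S/2$. It follows that the decoy coordinate is zero and that $M_k>1/2$.

Let $x'$ be the restriction of $x^*$ to the rungs and the gate of block $k$, extended by zeros, and let $d=x'/\|x'\|$. Cauchy–Schwarz and (3) give $\|x'\|\ge1/(4\alpha)$. By (4), $\partial_i\Psi(y)\le-x_i^*$ for every rung and gate, which proves the first claim. If $d_i>0$, then $\tilde b_i<p_k$, so $y_i\le a_iS$. Cauchy–Schwarz now gives the second claim. ∎

### B.3 Hiding the Coordinates

Let $D$ be the dimension of $y$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $\theta\in\mathbb R^p$, put $\pi(\theta)=\chi(\|\theta\|^2/R^2)\theta$.

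Then $\pi$ is the identity on the ball of radius $R$, and $\|\pi(\theta)\|\le2R$ everywhere. Its Jacobian has norm at most $C_1$ and is $(C_1/R)$-Lipschitz, for a universal constant $C_1$. Choose

$$
\nu=\min\Big\{\frac1\kappa,\frac1{32\alpha^2S}\Big\},\qquad R=\max\Big\{\kappa\Gamma,\frac{2C_1\Gamma+1}\nu\Big\}.
$$

For $U\in\mathbb R^{p\times D}$, define

$$
F_U(\theta,x)=F(U^\top\pi(\theta),x)+\frac\nu2\|\theta\|^2,\qquad\Psi_U(\theta)=\max_xF_U(\theta,x).
$$

The attack on $F_U$ is that of B.2, applied to $y=U^\top\pi(\theta)$. Call $U$ *regular* if $\|U^\top U-I\|_{\rm op}\le\min\{1,1/(16\alpha\Gamma)\}$.

**Lemma 5.** Let $U$ be regular. Then $F_U$ satisfies Assumptions 1 and 2 with $(\rho,\beta,\mu)$ replaced by $(C_0/\kappa,C_0,1)$, for a universal $C_0\ge1$, and $\Psi_U(0)-\inf\Psi_U\le5B$. If the last gate entry of $U^\top\pi(\theta)$ is small, then $\|\nabla\Psi_U(\theta)\|\ge1/(16\alpha)$.

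*Proof.* We have $\|U\|_{\rm op}\le2$. By the chain rule, $\nabla_\theta F_U$ is Lipschitz in $\theta$ with constant $C/\kappa+C\Gamma/R+\nu\le C_0/\kappa$. The mixed bounds and strong concavity follow from those of $F$.

Clearly $\Psi_U(0)\le0$. Taking $x=0$ and using (2) gives $\Psi_U\ge-KS/2\ge-5B$.

If $\|\theta\|>R$, then $\|\nabla\Psi_U(\theta)\|\ge\nu R-2C_1\Gamma\ge1$. Otherwise put $y=U^\top\theta$ and take $d$ from Lemma 4. Then

$$
\langle\nabla\Psi_U(\theta),Ud\rangle=d^\top U^\top U\nabla\Psi(y)+\nu\langle y,d\rangle\le-\frac1{4\alpha}+\frac1{16\alpha}+\frac1{16\alpha}=-\frac1{8\alpha}.
$$

Since $\|Ud\|\le2$, the claim follows. ∎

*Proof of Theorem 2.* We first rescale. Put $V=\gamma^2/(5L)$ and $\omega^2=2C_0^2V/L$. Choose an integer $r$ so large that $W:=2\epsilon\sqrt{\mu r/V}\ge N$. On inputs $x=(x^{(1)},\dots,x^{(r)})$ with all coordinates in $[0,2\epsilon]$, define

$$
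f(\theta,x)=\frac Vr\sum_{l=1}^rF_U\Big(\theta/\omega,\ \sqrt{\mu r/V}\,x^{(l)}\Big).
$$

The domain is an $\ell_\infty$ ball of radius $\epsilon$, and $f$ is $\mu$-strongly concave on it. For regular $U$, the Lipschitz constant of $\nabla_\theta f$ in $\theta$ is at most $C_0V/(\kappa\omega^2)\le\rho$. Both mixed constants are at most $C_0\sqrt{V\mu}/\omega=\sqrt{L\mu/2}\le\beta$, where we used $\kappa\ge2$. The robust loss is $L_S(\theta)=V\Psi_U(\theta/\omega)$, and its gap is at most $5BV=\Delta$. So $f$ is an instance.

The attack uses the same normalized reply in all $r$ copies. Its FOSC is at most $Vu_t\le\delta_t$. It therefore suffices to analyze a learner that interacts with $F_U$.

Draw the columns $v_i$ of $U$ independently from $\mathcal N(0,I_p/p)$. Consider an auxiliary interaction in which the entries of $\nabla_yF$ that remain unexposed after a round are set to zero before the parameter gradient is formed. Treat the output as query $T+1$. In this interaction, each reply is determined by the query, the tolerances so far, the vector $y^t=U^\top\pi(\theta^t)$, and the exposed columns.

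Let $e_1,e_2,\dots$ be the Gram–Schmidt vectors of $\pi(\theta^1),\pi(\theta^2),\dots$, with $e_t=0$ when no new direction appears. Condition on the learner's random seed, on $y^1,\dots,y^{t-1}$, and on the columns exposed before round $t$. This determines $e_t$. An unexposed column has been observed only through its inner products with $e_1,\dots,e_{t-1}$. By induction on $t$, the components of the unexposed columns orthogonal to these vectors are still independent centered Gaussians, with variance $1/p$ in each direction. Consequently

$$
Y_i=\sum_{t=1}^{T+1}\langle v_i,e_t\rangle^2\,\mathbf 1\{i\text{ is unexposed before round }t\}
$$

has mean at most $(T+1)/p$. If $i$ is unexposed before round $t$, then $|y_i^t|^2\le4R^2Y_i$. By Markov's inequality and a union bound, all such entries are small, except with probability at most

$$
\frac{4DR^2(T+1)}{p\,\zeta^2}.
$$

When they are all small, Lemma 3 shows by induction that the auxiliary and real interactions coincide.

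None of $D,R,\zeta,\Gamma$ depends on $p$. As $p\to\infty$, the exceptional probability tends to $0$, and $U$ is regular with probability tending to $1$. Hence there is a fixed regular $U$ for which the exceptional probability, over the learner's seed, is at most $\xi$.

Outside the exceptional event, suppose that the tolerances do not clear $\gamma$. The last gate is then unexposed, so its entry at the output is small. Lemma 5 gives

$$
\|\nabla L_S(\hat\theta)\|^2\ge\frac{V^2}{\omega^2(16\alpha)^2}=\frac{\gamma^2}{10\cdot2^{16}\,C_0^2\,h}\ge\frac{c\gamma^2}J .\qquad∎
$$

## Appendix C. Proofs of the Corollaries

*Proof of Corollary 1.* **Sorting.** Suppose that $\boldsymbol\delta$ clears $\gamma$. We claim that $\boldsymbol\delta^\downarrow$ clears $\gamma$ with credit $\eta=1/(4J)$. We may assume $B\ge1$. Read $\boldsymbol\delta^\downarrow$ backward and fill the stages in reverse order, closing each one as soon as it earns $\eta$.

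The whole schedule earns at least $1$ at every level $m=2^j$, and at least $K$ at level $N$. Consider the rounds given to a lower level $m'$. Since the schedule is sorted, they all have $u\le m'^2$, and hence $w_m(u)\le w_{m'}(u)$. At level $m$, the last round assigned earns at most $1/m$, and the others earn less than $\eta$ together.

The lower levels therefore consume at most $j(\eta+2^{-j})\le3/4$ of the level-$m$ credit, which leaves at least $1/4\ge\eta$. Each stage of level $N$ consumes at most $1$: exactly $1$ if $N=1$, and less than $\eta+1/2$ otherwise. So all $K$ of them can be filled too, which proves the claim. Theorems 1 and 3 now give $\mathcal R(\boldsymbol\delta^\downarrow)\le CJ^4\gamma_*(\boldsymbol\delta)^2\le CJ^5\mathcal R(\boldsymbol\delta)$.

**Any order.** Suppose that $\boldsymbol\delta^\downarrow$ clears $\gamma$ and $B\ge1$. Then at least $K$ rounds have $u_t\le N^2$. Use $K$ of them, wherever they occur in $\boldsymbol\delta$, for unit gradient steps on $\Phi$. Smoothness and Lemma 1 give

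$$
\Phi(\theta-\hat g)\le\Phi(\theta)-\tfrac12\|\nabla\Phi(\theta)\|^2+\tfrac12N^2 .
$$

A uniformly chosen query point thus has $\mathbb E\|\nabla\Phi\|^2\le2B/K+N^2\le9\kappa$. If $B<1$, the initial point meets this bound. Hence $\mathcal R(\boldsymbol\delta)\le9\kappa\gamma_*(\boldsymbol\delta^\downarrow)^2\le C\kappa J\,\mathcal R(\boldsymbol\delta^\downarrow)$.

**Separation.** Let $N$ be the largest power of two with $N^2\le\kappa$. Choose $\gamma$ so that $B=\kappa N^3$, which gives $K=N^3$. Take $N^5$ rounds with $u_t=N^2$, followed by $N$ exact rounds. This schedule clears $\gamma$, so its rate is at most $CJ^2\gamma^2$.

Now reverse it, and consider the target $\gamma'$ with $\gamma'^2=N^2\gamma^2/2$. There are at least $2N$ stages, and the last has level $1$. The weak rounds have normalized tolerance $2$, so the last stage needs one of the first $N$ rounds. There is then no room for the other stages. By Theorem 2, the reversed schedule has rate at least $c\gamma'^2/J\ge c\kappa\gamma^2/J$. ∎

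*Proof of Corollary 2.* Put $t=T_2+1$ and $u=L\delta/\gamma^2$. Let $X_1$ and $X_2$ be the two entries of the minimum. Then

$$
\frac{X_1}{\gamma^2}=\frac B{t^2}+\frac B{\sqrt\kappa\,t},\qquad
\frac{X_2}{\gamma^2}=\frac B{T_1^2}+\frac B{\sqrt\kappa\,T_1}+\sqrt{\frac{Bu}{\kappa T_1}}+\frac u{T_1}+\frac u\kappa+\frac u{t^2}.
$$

For $B\ge1$, the quantities $KN$ and $K$ are within constant factors of $\sqrt B+B/\sqrt\kappa$ and $1+B/\kappa$, respectively.

For the lower bound, suppose that the schedule clears $\gamma$. If $B<1$, then $X_1\le2\gamma^2$. Otherwise the early stages earn at least $K$, and there are two cases.

- The exact rounds supply at least $K/2$. Then $T_2\ge KN/2$, so $X_1\le C\gamma^2$.
- The weak rounds supply at least $K/2$. Then $u\le N^2\le\kappa$ and $T_1\ge K\max\{N,u\}/2$. If $u>1$, the largest level $m$ with $m^2<u$ earns credit only from exact rounds, so $T_2\ge m\ge\sqrt u/2$. Hence $u\le4t^2$ in any case, and $X_2\le C\gamma^2$.

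Thus $X\le C\gamma_*^2$, and Theorem 3 gives the lower bound.

For the upper bound, take $\gamma^2=C'J^2X$ with $C'$ a large constant. By Theorem 1, it suffices to show that the schedule clears $\gamma$. We may assume $B\ge1$.

If $X=X_1$, then $T_2\ge2KN$, and the exact rounds suffice. If $X=X_2$, then $T_1\ge2JK\max\{N,u\}$, $u\le\kappa/4$ and $t\ge4\sqrt u$. The weak rounds complete every stage with $m^2\ge u$. If any stage remains, then $u>1$. The remaining stages have distinct levels, because $N^2<u\le\kappa/4$ would force $K=1$ by (2). They need at most $2\sqrt u\le T_2$ exact rounds. ∎

*Proof of Corollary 3.* Put $\gamma^2=\Lambda\sqrt{L\rho\Delta c_{\max}/T}$ with $\Lambda>0$ fixed, and let $T\to\infty$. Eventually $N$ is constant, and $K\sim\rho\Delta/\gamma^2\to\infty$. The normalized tolerances are $j/D$ for $0\le j<T$, where $D=T\gamma^2/(Lc_{\max})\sim\Lambda^2K$ and $T/D\to\infty$. The total credit at level $N$ is therefore asymptotic to

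$$
D\int_0^{N^2}\frac{du}{\max\{N,u\}}\sim\Lambda^2K(1+\ln N).
$$

Here $1\le1+\ln N\le J$. For $\Lambda^2=1/(2J)$, the total is eventually below $K$, and Theorem 2 gives the lower bound.

For $\Lambda=2$, the last $N$ rounds eventually have $u_t\le1$ and complete the late stages. The other rounds earn at least $2K$ at level $N$. They complete the early stages, since the greedy assignment spends less than $2$ on each. Theorem 1 gives the upper bound. ∎
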